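# Large-Scale Adaptive Submodularity: Minimax Regret Decays as the Cube Root of the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabillon et al. (2014) study a learner that adaptively chooses $K$ items in each of $n$ episodes, where the item states are independent and follow a logistic model with $d$ features. We determine the minimax regret of this problem, up to logarithmic factors, for all $n$, $d$, and $K$. We assume that the features and the parameter have norm at most one, and that the return is a known monotone submodular function of the chosen items in state 1, scaled to $[0,1]$. The number of items is unrestricted. The minimax regret is

$$\tilde\Theta\left(\min\left\{n,\ (d^2n^2/K)^{1/3},\ d\sqrt n/K^{1/3}\right\}\right),$$

against both the greedy policy and the optimal adaptive policy. Thus a large budget makes learning easier for every such return, but by less than the factor $\sqrt K$ familiar from linear returns. The lower bound holds for all learners. The matching algorithm is not computationally efficient.

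## 1 Introduction

Many selection problems have diminishing returns, and greedy algorithms solve them approximately (Nemhauser, Wolsey, and Fisher 1978). Adaptive submodularity (Golovin and Krause 2011) extends this fact to items with random states that are observed upon selection.

When the distribution of the states is unknown, it must be learned. Gabillon et al. (2014) describe it by a generalized linear model and propose an optimistic greedy algorithm, LinOASM. Their regret bound does not depend on the number of items. It does depend on the gaps between the greedy choice and its competitors, and they give no lower bound. We ask for the best guarantee that depends on neither the number of items nor the gaps.

The delicate parameter is the budget $K$. With returns scaled to $[0,1]$, linear returns have regret of order $d\sqrt{n/K}$ for large $n$ (Takemura et al. 2021), because each episode averages $K$ observations. For broad classes of nonlinear returns, the best bounds that we know have leading term $d\sqrt n$ and do not improve with $K$ (Liu et al. 2024). This may seem unavoidable, since a single item can carry most of a submodular return. In the model above, neither rate is correct.

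The paper has two main results. The first is a lower bound of $\tilde\Omega(d\sqrt n/K^{1/3})$ for $n\ge d^2$, with corresponding bounds for shorter horizons. It holds against the greedy policy, which is the benchmark of Gabillon et al. (2014). In our hard instance, the greedy policy searches for a lucky group of about $K^{2/3}$ items, and no policy does noticeably better.

The second is an algorithm that matches the lower bound against the optimal adaptive policy. Its analysis rests on a structural fact. When the state probabilities lie in $[1/4,3/4]$, any two optimal policies, run on the same states, have returns within $\tilde O(K^{-1/3})$ of each other in root mean square. This is true even when each return has constant variance.

## 2 Adaptive Submodular Maximization

Let $I$ be a finite set of at least $K$ items, and let $\phi\in\{-1,1\}^I$ be their states. An item in state 1 is *active*. The return for choosing $A\subseteq I$ is

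$$f(A,\phi)=F(\{i\in A:\phi[i]=1\}),$$

where $F$ is monotone and submodular, $F(\emptyset)=0$, and $F(S)\le1$ whenever $|S|\le K$. Up to scaling, this is the setting of Gabillon et al. (2014), in which state $-1$ has no gain, for returns that depend only on the states of chosen items.

A *policy* chooses at most $K$ distinct items, one at a time, and sees the state of each. If $S$ is the set of active items chosen so far, the *gain* of item $i$ is $\bar g_i=F(S\cup\{i\})-F(S)$. Let $p_i$ be the probability that $i$ is active. The *greedy policy* $\pi^g$ chooses, in each of $K$ steps, an item that maximizes $p_i\bar g_i$. Our results hold for every way of breaking ties. The *optimal policy* $\pi^*$ maximizes the expected return.

## 3 Minimax Regret with Logistic Models

### 3.1 Model

Item $i$ has a feature vector $\mathbf x_i\in\mathbb R^d$. The states are independent, and

$$p_i=\mu(\mathbf x_i^\top\theta^*),\qquad \mu(v)=1/(1+e^{-v}),\qquad \|\mathbf x_i\|_2\le1,\quad\|\theta^*\|_2\le1 .$$

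On $[-1,1]$ we have $1/4\le\mu\le3/4$ and $1/6\le\dot\mu\le1/4$.

The learner knows $F$, the features, and $n$, but not $\theta^*$. The states are redrawn in each of the $n$ episodes. The learner may randomize and may use all earlier observations, including those of the current episode.

The regret $R^g(n)$ is $n$ times the expected return of $\pi^g$, minus the learner's expected total return. The regret $R^*(n)$ is defined likewise with $\pi^*$, so $R^g(n)\le R^*(n)$. We write

$$r=\min\left\{1,\ \Big(\frac{d^2}{nK}\Big)^{1/3},\ \frac{d}{\sqrt n\,K^{1/3}}\right\},\qquad\Lambda=\log(enK).$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.2 Algorithm

Let $(\mathbf x,z)$ range over all observations so far, where $z\in\{0,1\}$ indicates an active item. With $\rho=\sqrt{d\Lambda}$, the algorithm maintains

$$M=I_d+\sum\mathbf x\mathbf x^\top,\qquad w_i=4\rho\|\mathbf x_i\|_{M^{-1}},$$

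$$\mathcal C=\Big\{\theta:\|\theta\|_2\le1,\ \big\|\textstyle\sum(z-\mu(\mathbf x^\top\theta))\mathbf x\big\|_{M^{-1}}\le\rho\Big\}.$$

After a set $T$ with active subset $T^+$ has been chosen, the *residual problem* has items $I\setminus T$ and return $F(T^+\cup\cdot)-F(T^+)$.

> **Algorithm 1.** Input: thresholds $\varepsilon$ and $\gamma$. In each episode $t$:
>
> 1. While budget remains and some unchosen item has $w_i>\varepsilon$ or $\bar g_i>\gamma$, choose such an item and update $M$, $w$, and $\mathcal C$.
> 2. Hold $w$ and $\mathcal C$ fixed. Let $\pi_\theta$ be the optimal policy under $\theta$ for the residual problem with the remaining budget, and let
> $$H(\theta)=\mathbb E_\theta\min\Big\{1,\sum_{i\text{ chosen by }\pi_\theta}w_i^2\Big\}.$$
> Select $\theta_t\in\mathcal C$ with $H(\theta_t)\ge\frac12\sup_{\mathcal C}H$ and follow $\pi_{\theta_t}$. If $\mathcal C$ is empty, act arbitrarily.

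The first phase takes every item that is very uncertain or very valuable, at a cost of $O(1/K)$ each. The second follows a policy that is optimal for some plausible parameter and is nearly the most informative such policy.

### 3.3 Analysis

Both theorems concern the model of Sections 2 and 3.1.

**Theorem 1.** *For all $n,d,K\ge1$, there are a return $F$ and features on at most $2^dK^2$ items such that, for every learner, some $\theta^*$ gives*

$$R^g(n)\ge c\,nr\,\Lambda^{-1/6}.$$

*Proof.* The instance is given in Section 4 and the full argument in Appendix A. We first compute the return of $\pi^g$. We then bound the return of any learner by a supermartingale that starts at the same value, with a penalty while the learner is uninformed about $\theta^*$. Last, we show that becoming informed is too expensive. ∎

**Theorem 2.** *If $n\le d^2$, let $\varepsilon=(d^2/(nK))^{1/3}$ and $\gamma=\infty$. Otherwise let $\varepsilon=K^{-1/3}$ and $\gamma=\sqrt n/(dK^{2/3})$. On every instance, Algorithm 1 satisfies*

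$$R^*(n)\le C\,nr\,\Lambda^3.$$

*Proof.* See Appendix B. We show that near-optimal policies have nearly equal realized returns. This limits the loss from planning with a wrong parameter, and a determinant argument sums the losses over episodes. ∎

The theorems give minimax regret $\tilde\Theta(nr)$ for both benchmarks. Two special cases are worth noting. For $n\ge d^2$, the regret is $\tilde\Theta(d\sqrt n/K^{1/3})$. For $n=1$, a learner with no prior data loses $\tilde\Theta(\min\{1,(d^2/K)^{1/3}\})$ in the worst case.

### 3.4 Role of the Assumptions

Theorem 2 uses the fact that the probabilities are bounded away from 0 and 1. We make no claim when they shrink with $K$, as in the hard instances of cascading bandits (Vial et al. 2022). Algorithm 1 computes optimal policies, so Theorem 2 is a statistical statement. Theorem 1 is gap-free, and it neither contradicts nor establishes the tightness of the gap-dependent bound of Gabillon et al. (2014).

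## 4 The Hard Instance

### 4.1 Construction

Let $C_0\ge1$ be a large absolute constant. Take an integer $u$ and a real $\delta$ with

$$C_0K^2\Lambda\le u^3,\qquad u\le K/100,\qquad0<\delta\le u/(100K),\tag{1}$$

such that $p=\mu(\delta)$ is irrational. Set

$$\kappa=\frac{u^2}K,\qquad s=\Big\lfloor\frac{4u-\kappa/2}p\Big\rfloor,\qquad\omega=\frac\kappa{u-\kappa},\qquad\beta=p(1-\omega).$$

Then $100\le\kappa\le u/100$, $\kappa^2/u\ge C_0\Lambda$, $7u\le s\le8u$, and $\beta$ is irrational.

**Items.** For each $b\in\{-1,1\}^d$, there are $K$ *groups* of type $b$. A group has $s$ items, at *positions* $0,\dots,s-1$, each with feature $b/\sqrt d$. There is also a set $I_0$ of $K$ *fillers*, with feature 0 and position 0.

The parameter is $\theta^*=\delta\sigma/\sqrt d$, with $\sigma$ uniform on $\{-1,1\}^d$. Items of type $\sigma$ are active with probability $p$, other group items with smaller probability, and fillers with probability $1/2$.

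**Return.** For a set $S$ and a group $a$, let $x_a=\min\{|S\cap a|,4u\}$. Let $x=\max_ax_a$ and $y=\sum_ax_a-x$. The *deficit* is

$$U(x,y)=\Big(3u-\frac{x+y}2\Big)_+^2-\Big(\frac{x-y}2-u\Big)_+^2+(x-4u+\kappa)_+(u-y)_+ .$$

On the *box* $\{x\ge4u-\kappa,\ y\le u\}$, the deficit is affine:

$$U(x,y)=u(4u-x)+\kappa(u-y).\tag{2}$$

Next let

$$G_0(S)=40u|S|-\binom{|S|}2+\sum_a\binom{|S\cap a|}2-\beta\sum_{i\in S}\mathrm{position}(i).$$

The *guide* is $G(S)=\min\{G_0(S),220u^2\}$ if $|S|\le10u$, and $G(S)=220u^2$ otherwise. The return is $F=\tilde F/(232u^2)$, where

$$\tilde F(S)=9u^2-U(x,y)+G(S)+4p\kappa|S\cap I_0|.$$

### 4.2 Why the Instance Is Hard

The deficit rewards finishing one group. Every further group item displaces a filler and costs order $1/K$. So a good policy sees only $O(u)$ informative items per episode, although its return changes at a constant rate with their probability. This suggests regret $d\sqrt{n/u}$.

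The size $u$ cannot be too small. The luck of one group, of order $1/\sqrt u$, must not justify paying order $u/K$ for a second group. This gives $u\approx K^{2/3}$.

Even then, it pays to abandon a group that starts badly. A benchmark that missed this option could be beaten without learning anything. The guide makes $\pi^g$ abandon groups by the correct rule. It later saturates, so it does not alter the final comparison.

## 5 Related Work

Our model is that of Gabillon et al. (2014), who added features to the adaptive submodular bandit of Gabillon et al. (2013). With known probabilities, it is a case of stochastic submodular maximization (Asadpour and Nazerzadeh 2016).

Agarwal, Ghuge, and Nagarajan (2024) give a general learning reduction for such problems. Hu and Ghuge (2026) improve its approximate regret to $\tilde O(\sqrt{|I|n})$ for returns in $[0,1]$. With logistic features and a smoothness condition, Liu et al. (2024) obtain a leading term $\tilde O(d\sqrt n)$. These results allow extreme probabilities and approximation oracles, which ours do not. They give no decay in $K$ for general submodular returns.

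Decay in $K$ is known for particular returns, namely linear returns after scaling (Takemura et al. 2021) and the cascade return (Choi, Lee, and Oh 2025). Theorem 2 covers all monotone submodular returns in our model. For $n\ge d^2$, Theorem 1 exceeds the linear rate by a factor of $K^{1/6}$, up to logarithms.

Lower bounds against greedy benchmarks exist in other models. Lin, Li, and Chen (2015) prove a gap-dependent bound for general online greedy learning. Tajdini, Jain, and Jamieson (2024) treat an unknown submodular function under full-bandit feedback. Here the function is known and only $d$ numbers are hidden.

Several of our tools are borrowed. The confidence set follows Filippi et al. (2010) and Abbasi-Yadkori, Pál, and Szepesvári (2011). Lemma 1 is Assouad's hypercube argument. Hellinger comparisons of adaptive transcripts appear in Foster et al. (2021) and in Hu and Ghuge (2026). The abandonment rule is the recursion of Lindley (1952) and Page (1954), and Lemma 4 is in the spirit of index arguments (Gittins 1979). The first two terms of $U$ resemble the hard functions of Feige, Mirrokni, and Vondrák (2011). Taking large items first and simulating skipped steps are standard devices in stochastic optimization.

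## 6 Conclusions

With independent states, unit-norm logistic features and parameter, and a return scaled to $[0,1]$, the minimax regret decays as $K^{-1/3}$, up to logarithms. In the worst case, the greedy benchmark is statistically as hard as the optimal one. We do not know whether coverage functions admit a faster rate. We also leave open what polynomial-time learners can achieve.

## A Proof of Theorem 1

*Proof.* It suffices to bound the regret averaged over $\sigma$. Call the learner *uninformed* at a step if $\|\mathbb E[\sigma\mid\text{history}]\|_1\le d/2$. Let $\mathcal U$ be the event that it is uninformed at every step of every episode. Let $m_{\rm all}$ be the total number of chosen items with nonzero features, and let $\eta=\delta/12$. The absolute constant $C_1$ below is chosen after $C_0$.

**Small budgets.** Suppose $K<C_1\Lambda$. Use $K$ items with each feature $b/\sqrt d$, the return $F(S)=|S|/K$, and $\delta=\min\{1,d/(4\sqrt{nK})\}$. The greedy policy earns $\mu(\delta)$. By Lemma 1, $P(\mathcal U)\ge1/2$ and the regret is at least

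$$n\eta/2\ge cnrK^{-1/6}\ge cnr\Lambda^{-1/6}.$$

**Large budgets.** Suppose $K\ge C_1\Lambda$. Use the instance of Section 4, which is valid by Lemma 2, with

$$u=\big\lceil\max\{(C_0K^2\Lambda)^{1/3},\,rK/200\}\big\rceil,\qquad \delta\in[\delta_0/2,\delta_0],\quad\delta_0=\min\Big\{\frac u{100K},\frac d{20\sqrt{nu}}\Big\}.$$

For large $C_1$, condition (1) holds. Since $r^3\le d^2/(nK)$ and $r\le d/(\sqrt nK^{1/3})$, we have $\delta\ge cr\Lambda^{-1/6}$. It remains to show that the regret is at least $cn\delta$.

Fix an episode. Let $m$ be the number of group items chosen, and let $\xi_1,\dots,\xi_m\in\{0,1\}$ indicate which are active. Let $q_k\le p$ be the conditional probability that $\xi_k=1$, given the history and the item. Let $(x,y)$ be the final counts, and define

$$\hat X=\sum_{k\le m}(\xi_k+p-q_k),\qquad J=\frac{4u^2+\kappa u-U(x,y)-2\kappa\hat X}{u-\kappa}.$$

Then $\hat X\ge x+y$ and $\mathbb E\hat X=p\,\mathbb Em$. The fillers contribute at most $2p\kappa(K-\mathbb Em)$ in expectation, and $G\le220u^2$. Hence

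$$\mathbb E\tilde F\le\Gamma+(u-\kappa)\mathbb EJ,\qquad\Gamma=225u^2-\kappa u+2p\kappa K.\tag{3}$$

Let $W_k$ be the random walk from 0 with steps $\xi-\beta$, where $\xi$ is Bernoulli($p$). Its drift is $\nu=p\omega\ge\kappa/(2u)$. Put

$$D=-\min_{k\ge0}W_k,\qquad J^*=\beta s+\mathbb ED,\qquad J_1=4u-5\kappa.$$

Since $\beta s\ge4u-\kappa/2-1-4u\omega\ge4u-4.6\kappa$,

$$J^*\ge J_1+0.4\kappa.\tag{4}$$

Call a quantity *negligible* if its absolute value is at most $K^Ce^{-\kappa^2/(Cu)}$, with $C$ independent of $C_0$. Fix $C_0$ so that the negligible terms in Lemmas 3 and 4 are at most $1/(nK)$. There are two cases.

Suppose $\mathbb Em_{\rm all}\ge20nu$. By Lemma 3 and (4), the greedy policy has $\mathbb E\tilde F\ge\Gamma+4u^2-9\kappa u$. By (3) and $U\ge0$, the learner has $\mathbb E\tilde F\le\Gamma+4u^2+\kappa u-\kappa\mathbb Em$. Summing over episodes, the regret is at least

$$\frac{\mathbb Em_{\rm all}-10nu}{232K}\ge n\delta.$$

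Otherwise Lemma 1 gives $P(\mathcal U)\ge1/2$. By (3) and Lemmas 3 and 4, the regret in each episode is at least

$$\frac{u-\kappa}{232u^2}\Big(\frac{3\eta u}2-\frac2{nK}\Big)\ge\frac\eta{240}.$$

The last step holds for large $C_1$, because $r\ge n^{-1/2}K^{-1/3}$ implies $\eta u\ge c/\sqrt n$. ∎

**Lemma 1.** *At a step where the learner is uninformed, each unchosen item with a nonzero feature is active with conditional probability at most $\mu(\delta)-\eta$. Moreover, $P(\mathcal U^c)\le2\delta\sqrt{\mathbb Em_{\rm all}}/d$.*

*Proof.* The first claim follows from $\mu(\delta)-\mu(\delta b^\top\sigma/d)\ge\frac\delta6(1-b^\top\sigma/d)$.

Flipping $\sigma_j$ changes each probability by at most $\delta/(2d)$. This contributes at most $4\delta^2/(3d^2)$ to the KL divergence per observation, and nothing for a filler. The quantity $\mathbb E|\mathbb E[\sigma_j\mid\text{final history}]|$ is the total variation distance between the laws of the history given $\sigma_j=1$ and given $\sigma_j=-1$. By convexity, Pinsker's inequality, and the chain rule, it is at most $\delta\sqrt{\mathbb Em_{\rm all}}/d$. Now apply Doob's maximal inequality to the submartingale $\|\mathbb E[\sigma\mid\text{history}]\|_1/d$. ∎

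**Lemma 2.** *The function $F$ is monotone and submodular, with $F(\emptyset)=0$ and $F\le1$.*

*Proof.* For $0\le x\le4u$ and $y\ge0$, let

$$\alpha_1=\max\{0,\ 3u-\tfrac{x+y}2,\ 2u-y\},\qquad\alpha_2=\min\{(3u-\tfrac{x+y}2)_+,\ 4u-x\}.$$

Splitting into cases by the sign of $x-y-2u$ gives the right derivatives

$$-U_x=\begin{cases}\alpha_1&x<4u-\kappa\\ \min\{\alpha_1,u\}&\text{otherwise,}\end{cases}\qquad-U_y=\begin{cases}\max\{\alpha_2,\kappa\}&y<u\\ \alpha_2&\text{otherwise.}\end{cases}\tag{5}$$

Both are nonnegative and nonincreasing in both arguments. Since $U$ vanishes for large $y$, we have $0\le U\le U(0,0)=9u^2$.

View the deficit as a function of real counts $x_a\in[0,4u]$. Where group $a$ has a strict majority, the deficit equals $U(x_a,\sum_{a'\ne a}x_{a'})$. Where $x-y<2u$, it equals $(3u-\sum_ax_a/2)_+^2$. These relatively open regions cover the domain. On each, the negated partial derivatives are nonnegative and nonincreasing in every coordinate, so this holds globally. Capping the counts at $4u$ preserves the property. Thus $9u^2-U$ is monotone and submodular in $S$.

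For the item at position $j$ of group $a$, the gain of $G_0$ is

$$40u-|S|+|S\cap a|-\beta j.\tag{6}$$

For a filler it is $40u-|S|$. These gains are nonincreasing in $S$, and they lie in $[22u,40u]$ when $|S|<10u$. Hence $G_0\ge220u^2$ on sets of size $10u$. The gain of $G$ is therefore the minimum of the gain of $G_0$ and $220u^2-G(S)$ when $|S|<10u$, and zero otherwise. It is nonnegative and nonincreasing.

The filler term is modular and at most $4p\kappa K\le3u^2$. So $\tilde F\le232u^2$. ∎

**Lemma 3.** *For every $\sigma$, the greedy policy has $\mathbb E\tilde F\ge\Gamma+(u-\kappa)(J^*-\zeta)$, where $\zeta$ is negligible.*

*Proof.* The greedy policy uses only groups of type $\sigma$. Indeed, an untouched group of that type always exists. Its first item has a higher probability than, and at least the gain of, any item in an untouched group of another type. Items with zero gain lose to a filler.

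We may thus draw $\xi_1,\xi_2,\dots$ as an infinite Bernoulli($p$) sequence, with $q_k=p$, and build $W$ from it. Let $\mathcal G$ be the event that:

1. $W_k>0$ for all $k\ge u$;
2. for each $j<u$, the sum $\xi_{j+1}+\dots+\xi_{j+s}$ lies in $[4u-\kappa,4u-1]$;
3. at least $10u$ of the first $40u$ filler outcomes are active.

By Hoeffding's inequality, and in particular $P(W_k\le0)\le e^{-2\nu^2k}$, the probability $P(\mathcal G^c)$ is negligible. So is

$$\mathbb E[D;\mathcal G^c]\le uP(\mathcal G^c)+\sum_{k\ge u}ke^{-2\nu^2k}.$$

Define the *lead* of a group as its number of active chosen items minus $\beta$ times its number of chosen items. A touched group has nonzero lead, because $\beta$ is irrational. We claim that on $\mathcal G$, until it exhausts a group, the greedy policy obeys this rule: *take the next position of the current group, and make an untouched group current whenever the lead becomes negative.*

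Under this rule, switches occur at the successive minima of $W$. The last is at a time $\tau<u$ with $W_\tau=-D$. Suppose the rule has been obeyed so far. The current group has $x'\le4u-1$ active items, and the others have $y'\le u-1$ in total. So $|S|<5u$ and the cap on $G$ does not bind. We compare the candidates.

- By (6), the next item of the current group has the largest gain in $G$. Among group items, the only ties are between first items of untouched groups.
- No other group can reach $2u$ active items in this step. The deficit therefore moves from $U(x',y')$ to $U(x'+1,y')$ for the current group, and to $U(x',y'+1)$ for any other. By (5), $-U_x\ge\max\{u,-U_y\}$ when $y\le u$. So the current group gains the most here, and gains at least $u$.
- A filler gains only $4p\kappa<u$ outside $G$, and it has probability $1/2<p$.

This proves the claim. The last group is exhausted after $\tau+s\le9u$ steps, with $(x,y)$ in the box.

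At any later step, let $g\le40u$ be a filler's gain in $G$. Every remaining group item has expected gain at most $p(g+\kappa)$, while a filler has $g/2+2p\kappa$. The filler wins, because $(p-1/2)g\le10\delta u\le\kappa/10$. So all remaining steps use fillers, and $G$ reaches $220u^2$.

On $\mathcal G$ we thus have $m=\tau+s$, $\hat X=x+y$, and $x=\beta s+W_m+D$. By (2),

$$J=x-\omega\hat X=\beta s+D+(1-\omega)\sum_{k\le m}(\xi_k-p).$$

The last sum has mean zero by optional stopping. Both it and $J$ are always $O(K)$ in absolute value, so $\mathbb EJ-J^*$ is negligible. The only slack in (3) is $\mathbb E[220u^2-G]$, which is negligible too. ∎

**Lemma 4.** *For every learner and episode, $\mathbb EJ\le J^*-3\eta uP(\mathcal U)+\zeta$, where $\zeta$ is negligible.*

*Proof.* We first show that

$$J\le\max\{x-\omega\hat X,\ J_1\},\qquad\text{and}\qquad J\le J_1\ \text{ if }\hat X\ge5u.\tag{7}$$

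In the box, (2) and $y\le\hat X-x$ give $J\le x-\omega\hat X$. Next, $J\le J_1$ whenever $U+2\kappa\hat X\ge2\kappa(5u-\kappa)$, which gives the second claim. To verify this inequality outside the box, put $X=x+y\le\hat X$.

- If $X\ge5u-\kappa$, it is immediate.
- If $4u-\kappa\le X<5u-\kappa$, being outside the box forces $x<4u-\kappa$. Then $U\ge(3u-X/2)^2-(3u-\kappa-X/2)^2=\kappa(6u-\kappa-X)$, which suffices.
- If $X<4u-\kappa$, then $U\ge(3u-X/2)^2-(X/2-u)^2=2u(4u-X)$, which also suffices.

Now let $\psi(v)=\mathbb E\max\{v,D\}$. This function is convex, nondecreasing, 1-Lipschitz, and at least $\max\{v,\psi(0)\}$. If $\xi$ is Bernoulli($p$) and independent of $D$, then $(D-\xi+\beta)_+$ has the same law as $D$. Therefore

$$\mathbb E\psi(v+\xi-\beta)=\nu+\mathbb E\max\{v,D-\xi+\beta\}\le\nu+\psi(v).\tag{8}$$

By convexity and monotonicity, the bound $\nu+\psi(v)$ remains valid when $\xi$ is replaced by any $[0,1]$-valued variable with mean at most $p$.

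Define $\tilde\xi_k=\xi_k+\eta(1-\xi_k)$ if the learner is uninformed at that step, and $\tilde\xi_k=\xi_k$ otherwise. By Lemma 1, the conditional mean of $\tilde\xi_k$ is at most $p$. After $k$ group items, let $v_a$ be the sum of $\tilde\xi-\beta$ over those from group $a$, and let $\hat X_k$ be the partial sum of $\hat X$. By (8) and $\nu=p\omega$,

$$\Psi_k=J^*+\sum_a\big(\psi(v_a)-\psi(0)\big)-\omega\hat X_k$$

is a supermartingale. It starts at $J^*$ and has increments of absolute value at most 2.

At the end of the episode, the group attaining $x$ has $v_a\ge x-\beta s$. On $\mathcal U$ it has

$$v_a\ge(1-\eta)x-(\beta-\eta)s\ge x-\beta s+3\eta u.$$

Since $J^*=\beta s+\psi(0)$, it follows that

$$x-\omega\hat X\le\Psi_m-3\eta u\,\mathbb 1\{\mathcal U\}.\tag{9}$$

Let $\bar\Psi\ge\Psi$ be the martingale in the Doob decomposition of $\Psi$, and let $m'=\min\{m,16u\}$. Apply Azuma's inequality to $\bar\Psi$ and to $\hat X_k-pk$. Outside an event of negligible probability, $\bar\Psi_{m'}\ge J^*-0.3\kappa$, and $m>16u$ implies $\hat X\ge5u$. By (4), $J^*-0.3\kappa\ge J_1+3\eta u$. So outside that event, (7) and (9) give

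$$J\le\bar\Psi_{m'}-3\eta u\,\mathbb 1\{\mathcal U\}.$$

Both sides are always $O(K)$ in absolute value, and $\mathbb E\bar\Psi_{m'}=J^*$. Taking expectations proves the lemma. ∎

## B Proof of Theorem 2

*Proof.* We use Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011). For predictable vectors $\mathbf x_j$ and conditionally $\frac12$-sub-Gaussian noise $e_j$, with probability at least $1-\delta'$,

$$\Big\|\sum_je_j\mathbf x_j\Big\|_{M^{-1}}^2\le\tfrac12\log\big(\sqrt{\det M}/\delta'\big)$$

at all times. Since $\log\det M\le d\Lambda$, we have $\theta^*\in\mathcal C$ at all times with probability at least $1-1/(nK)$.

If $\theta,\theta'\in\mathcal C$ and $v=\theta-\theta'$, then $\dot\mu\ge1/6$ gives $\frac16(\|v\|_M^2-4)\le2\rho\|v\|_M$. Hence $\|v\|_M\le14\rho$, and

$$|\mu(\mathbf x_i^\top\theta)-\mu(\mathbf x_i^\top\theta')|\le w_i.\tag{10}$$

Adding a batch of observations multiplies $\det M$ by at least $1+\sum\|\mathbf x\|^2_{M^{-1}}$. Also $\min\{1,v\}\le2\log(1+v)$ for $v\geq0$. So for disjoint batches of consecutive observations, with widths measured at the start of each batch,

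$$\sum_{\text{batches}}\min\Big\{16\rho^2,\sum_iw_i^2\Big\}\le32d^2\Lambda^2.\tag{11}$$

**First phase.** Let $j_t$ be its length in episode $t$. Apply (11) to the single items chosen for their width, and Lemma 5(a) to those chosen for their gain. This gives

$$\sum_t\mathbb Ej_t\le32d^2\Lambda^2/\varepsilon^2+4n/\gamma.$$

If the first phase were free, continuing optimally with budget $K$ would be at least as good as $\pi^*$. By Lemma 6, the regret of episode $t$ is therefore at most $\mathbb Ej_t/K$ plus the expected suboptimality of the second phase in its residual problem.

**Second phase.** This suboptimality is always at most 1, and hence at most $2j_t/K$ when $j_t>K/2$. Failures of $\theta^*\in\mathcal C$ contribute at most $1/K$ in total.

In all other episodes, the residual budget is at least $K/2$, and every remaining item has gain at most $\gamma$ and width at most $\varepsilon$. By (10) and Lemma 5(d), the suboptimality is at most $8\varepsilon$.

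For a second bound, condition on the history at the start of the phase and let

$$H_t=\mathbb E_{\theta^*}\min\Big\{1,\sum_{i\text{ chosen by }\pi_{\theta_t}}w_i^2\Big\}.$$

Lemma 8 and the inequality $Q\le2P+2(\sqrt P-\sqrt Q)^2$ give $H(\theta_t)\le30H_t$. The choice of $\theta_t$ then gives $H(\theta^*)\le60H_t$. So Lemma 9 applies with $H\le61H_t$. By (11), $\sum_t\mathbb EH_t\le32d^2\Lambda^2$.

Combining these bounds with the Cauchy–Schwarz inequality,

$$R^*(n)\le C\Big(\frac{d^2\Lambda^2}{K\varepsilon^2}+\frac n{K\gamma}+\frac1K\Big)+C\min\Big\{n\varepsilon,\ \frac{\Lambda^2d\sqrt n}{K^{1/3}}+\Lambda^3d^2(\sqrt\gamma+\varepsilon)\Big\}.$$

For $n\le d^2$, use the first term of the minimum, together with $R^*(n)\le n$. For $n>d^2$, use the second. With the stated thresholds, both cases give $Cnr\Lambda^3$. ∎

The remaining lemmas concern one episode with budget $k$ and a monotone submodular $F$, with $F(\emptyset)=0$ and $F\le1$ on sets of size at most $k$. Here $p$ and $q$ denote vectors of probabilities in $[1/4,3/4]$, and $\ell=\log(ek)$. We write $F(\pi)$ for the realized return of $\pi$, $V_p(\pi)$ for its mean, and $V_p^*$ for the optimal value. The policy $\pi_p$ is a deterministic optimal policy obtained by backward induction.

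**Lemma 5.** *Suppose all gains are at most $\gamma$. Run a policy $\pi$ under $p$. Let $i_j$, $z_j$, and $\bar g_j$ be the item, outcome, and gain at step $j$, and let $Y=\sum_j\bar g_j$.*

*(a) $\mathbb EY\le4$.*

*(b) For any $q$, we have $F(\pi)=V_q^*+\sum_j(z_j-q_{i_j})h_j-A$. Here $h_j\in[0,\bar g_j]$ is predictable, $A\ge0$, and $A=0$ if $\pi=\pi_q$.*

*(c) The sum $N=\sum_j(z_j-p_{i_j})h_j$ has mean zero. With probability at least $1-3/k$, both $Y\le16\ell$ and $|N|\le3\ell\sqrt\gamma$.*

*(d) If $\|p-q\|_\infty\le\varepsilon$, then $|V_p^*-V_q^*|\le4\varepsilon$ and $V_p^*-V_p(\pi_q)\le8\varepsilon$.*

*Proof.* Part (a) follows from $\sum_jz_j\bar g_j=F(\pi)\le1$.

For (b), let $h_j$ be the difference between the optimal final values under $q$ after the two outcomes of step $j$. The two continuations have the same items and budget. By monotonicity and submodularity, their returns differ by between 0 and $\bar g_j$ on every set. Now telescope the optimal value along the trajectory, and collect the nonnegative losses from suboptimal decisions in $A$.

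For (c), the conditional mean of $e^{-z_j\bar g_j}$ is at most $e^{-\bar g_j/8}$, since $\bar g_j\le 1$. Hence $\mathbb Ee^{Y/8}\le e$, and $Y\le8(\ell+1)$ except with probability $e^{-\ell}$. Hoeffding's lemma and $\sum_jh_j^2\le\gamma Y$ give $\mathbb E\exp(\pm N/\sqrt\gamma-Y/8)\le1$. So $|N|/\sqrt\gamma\le\ell+Y/8$ except with probability $2e^{-\ell}$.

For (d), parts (a) and (b) give $|V_p(\pi_q)-V_q^*|\le4\varepsilon$. The same holds with $p$ and $q$ exchanged, and both claims follow. ∎

**Lemma 6.** *Reducing the budget from $k$ to $k-j$ lowers the optimal value by at most $j/k$.*

*Proof.* Follow $\pi_p$, but at $j$ uniformly random steps simulate the outcome instead of choosing the item. The simulated trajectory has the usual law and is independent of the skipped steps. By submodularity, the real return is at least the sum of the trajectory's realized gains over the other steps. This sum has mean $(1-j/k)V_p^*$. ∎

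**Lemma 7.** *Run $\pi$ and $\pi'$ on the same states, drawn from $p$. Let $Z=F(\pi)-F(\pi')$ and $\Delta=2V_p^*-V_p(\pi)-V_p(\pi')$. If $P(|Z|>B)\le6/k$, then*

$$\mathbb EZ^2\le C(\ell^2k^{-2/3}+B\Delta).$$

*Proof.* Fix $\lambda\in[1/k,1]$. Ignoring the budget, choose items with gain above $\lambda$ until none is left. Let $T$ be the chosen set and $T^+$ its active subset. Then $|T^+|<1/\lambda$, since otherwise a set of $\lceil1/\lambda\rceil\le k$ items would have value above 1. Hence $\mathbb E|T|\le4/\lambda$.

Let $\bar V\le2$ be $F(T^+)$ plus the optimal value of the residual problem with the full budget $k$. One feasible policy runs the above procedure while budget lasts and then continues optimally. By Lemma 6, its conditional value is at least $\bar V-|T|/k$ if $|T|\le k$. Otherwise it is at least $0\ge\bar V-2|T|/k$. Thus

$$\mathbb E\bar V\le V_p^*+8/(\lambda k).$$

Given $T$ and its states, $\pi$ induces a policy for the residual problem, in which all gains are at most $\lambda$. Let $S$ be the set of active items chosen by $\pi$. Lemma 5 with $q=p$ gives

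$$F(\pi)\le F(S\cup T^+)\le\bar V+N,$$

where $\mathbb EN=0$ and $P(|N|>3\ell\sqrt\lambda)\le3/k$. So $F(\pi)=\bar V+N-R$, where

$$R\ge0,\qquad\mathbb ER\le V_p^*-V_p(\pi)+8/(\lambda k).$$

The same holds for $\pi'$ with the same $\bar V$, which cancels in $Z$. Since $|Z|\le1$,

$$\mathbb E(|Z|-6\ell\sqrt\lambda)_+\le\Delta+16/(\lambda k)+6/k.$$

Let $b_0=6\ell k^{-1/3}$. The lemma is trivial if $b_0\ge1$. For $b\in[b_0,1]$, take $\lambda=(b/6\ell)^2$ when $b\le B$, and use the hypothesis when $b>B$. This gives

$$\mathbb E(|Z|-b)_+\le\Delta\,\mathbb 1\{b\le B\}+576\ell^2/(kb^2)+6/k.$$

Substituting into $Z^2\le2b_0^2+4\int_{b_0}^1(|Z|-b)_+\,db$ proves the lemma. ∎

**Lemma 8.** *Let $P$ and $Q$ be the laws, under $p$ and $q$, of the transcript of a procedure that adaptively observes distinct items. Then*

$$\sum(\sqrt P-\sqrt Q)^2\le14\,\mathbb E_p\min\Big\{1,\sum_{i\text{ observed}}(p_i-q_i)^2\Big\}.$$

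*Proof.* Denote the expectation by $H$. Stop the procedure just before an observation that would take the running sum above 1, and let $E$ be the event that this happens. Then $P(E)\le H$.

Let $h_0^2$ be the left-hand side for the stopped transcript. It is at most the KL divergence, and the chain rule bounds that by $\frac{16}3H$. On $E$, the full transcripts contribute at most $P(E)+Q(E)$. Apply $Q\le2P+2(\sqrt P-\sqrt Q)^2$ to each stopped transcript in $E$. The total is then at most $3P(E)+2h_0^2\le14H$. ∎

**Lemma 9.** *Suppose all gains are at most $\gamma$ and $\|p-q\|_\infty\le\varepsilon$. Run $\pi_p$ and $\pi_q$ on the same states, and let*

$$H=\mathbb E_p\min\Big\{1,\sum_{i\text{ chosen by }\pi_p\text{ or }\pi_q}(p_i-q_i)^2\Big\}.$$

*Then*

$$V_p^*-V_p(\pi_q)\le C\ell\big(k^{-1/3}\sqrt H+(\sqrt\gamma+\varepsilon)H\big).$$

*Proof.* Let $Z=F(\pi_p)-F(\pi_q)$ and

$$\Delta=\mathbb E_pZ-\mathbb E_qZ=[V_p^*-V_p(\pi_q)]+[V_q^*-V_q(\pi_p)].$$

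Both brackets are nonnegative. Put $B=6\ell\sqrt\gamma+20\ell\varepsilon$. By Lemma 5(b)–(d), $|Z|\le B$ except with probability $6/k$, under either $p$ or $q$. Lemma 7 under each distribution gives

$$\mathbb E_pZ^2+\mathbb E_qZ^2\le C(\ell^2k^{-2/3}+B\Delta).$$

Let $P$ and $Q$ be the laws of the joint transcript of the two policies. By the Cauchy–Schwarz inequality and Lemma 8,

$$\Delta^2=\Big(\sum Z(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)\Big)^2\le28H\,(\mathbb E_pZ^2+\mathbb E_qZ^2)\le CH(\ell^2k^{-2/3}+B\Delta).$$

Solving this quadratic inequality gives $\Delta\le C(\ell k^{-1/3}\sqrt H+BH)$, which proves the lemma. ∎
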